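\documentclass{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Counting Intersections:\\ A Short Proof of Robust Recovery for Subset-Separable NMF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-negative matrix factorization (NMF) asks for a hidden simplex that contains a given set of points. Ge and Zou introduced subset separability and the Face-Intersect algorithm, which recovers the simplex from noisy data by locating its well-populated faces and intersecting them. We give a short, self-contained proof of their recovery guarantee by simplifying two steps of the algorithm. Each face is found by one convex program, and the intersections are organized by counting, so that neither step has to track an evolving approximate subspace. The resulting bounds are slightly better in both noise tolerance and accuracy. The original argument tacitly assumes that the faces are not nested. We state this assumption and show that, if it is dropped, no algorithm can meet the guarantee.
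\end{abstract}

\section{Introduction}

Documents mix topics, and tissue samples mix cell types. In non-negative matrix factorization (NMF) such data are modeled as $M=AW$, where $W\in\R^{r\times m}$ holds $r$ hidden sources, $A\in\R^{n\times r}$ holds the mixing weights, and both are non-negative. We want to recover $W$ from a noisy copy of $M$.

The general problem is NP-hard \citep{Vav}. It becomes tractable under \emph{separability} \citep{DS}, which asks that every source occur unmixed in the data \citep{AGKM,Arora13,GV}. \citet{GZ} introduced the much weaker condition of \emph{subset separability}. Their main result (Theorem~4.2 of that paper) says that the Face-Intersect algorithm recovers $W$ in polynomial time under adversarial noise, provided certain faces of the hidden simplex are \emph{properly filled} with data. \citet{AG} later gave face-based algorithms under different hypotheses, using vertex enumeration and integer programming. We know of no other proof of the theorem of Ge and Zou.

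Most of the work in their proof goes into two inductions. The first grows a subspace toward a face through a sequence of convex programs. The second follows approximate intersections and approximate sums of subspaces through a double loop. In all, the proof uses nine lemmas, Wedin's perturbation theorem, and the analysis of anchor selection in \citet{Arora13}.

\paragraph{Our Results} We remove both of these inductions. To find a face, we maximize one concave function of a second moment matrix. To find the intersections, we first compute only their \emph{sizes}. These are integers, so we obtain them exactly, and they determine which vertex lies on which face. A variance identity handles the remaining vertices. From outside we use only textbook linear algebra and the tractability of convex programming. In the notation of Section~\ref{sec:main}, the bounds are as follows.
\begin{center}
\begin{tabular}{lcc}
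 & noise allowed & error per vertex\\ \hline
\citet{GZ} & $o(\alpha^4\gamma/Hr^3)$ & $O(Hr^2\epsilon/\alpha^2\gamma)$\\
Theorem~\ref{thm:main} & $10^{-5}\alpha^3\gamma/Hr^2$ & $O(Hr^{1.5}\epsilon/\alpha^2\gamma)$
\end{tabular}
\end{center}

Our statement departs from the printed one in two other ways. First, we state the assumption that no non-singleton face in the hypothesis properly contains another. The original proof needs this too, and without it the theorem is false for every algorithm (Proposition~\ref{prop:nested}). Second, our version of Face-Intersect keeps the three phases of the original but has new subroutines for finding one face and for intersecting faces. Some change is needed in any case, since the printed subroutine for one face can stop too early (Appendix~\ref{app:examples}).

\paragraph{Organization} Sections~\ref{sec:geom} and~\ref{sec:subset} set up the geometry, and Section~\ref{sec:main} states the main theorem. Sections~\ref{sec:facets} and~\ref{sec:vertices} describe the steps of the algorithm, with their guarantees and the intuition for them. Complete proofs of these guarantees are in Appendices~\ref{app:facets} and~\ref{app:vertices}. Appendix~\ref{app:examples} contains the two counterexamples and is not used in the proof.

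\section{Geometric setting}\label{sec:geom}

We write $M^i$ for row $i$ of $M$, regarded as a column vector. As in \citet{GZ}, the rows of $M$, $A$ and $W$ are normalized to sum to $1$. Each $M^i=W^TA^i$ is then a point of the simplex with vertices $W^1,\dots,W^r$. We assume $r\ge2$, since for $r=1$ every data point is the vertex.

\begin{definition}[robust simplex]
$W$ is $\alpha$-robust if $\|W^j\|\le1$ for all $j$ and $\sigma_r(W)\ge\alpha$.
\end{definition}

\begin{definition}[facet]
The facet $S\subseteq[r]$ is the convex hull of $\{W^j:j\in S\}$, and $Q_S$ is its linear span. It is filled if some row of $A$ has support $S$, and nontrivial if $1<|S|<r$. A vertex that is a row of $M$ is an anchor.
\end{definition}

\paragraph{Conventions} Unmarked norms are Euclidean for vectors and spectral for matrices. We write $P_U$ for the orthogonal projection onto a subspace $U$, and $g(U,V)=\|P_{V^\perp}P_U\|$ for the largest distance from a unit vector of $U$ to $V$. We use three standard facts \citep{SS}: $g$ obeys the triangle inequality; $g(U,V)<1$ implies $\dim U\le\dim V$; and $g(U,V)=g(V,U)=\|P_U-P_V\|$ when $\dim U=\dim V$.

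For $a\in\R^r$, let $a_{-S}$ be the vector of its coordinates outside $S$. Suppose $W$ is $\alpha$-robust and $x=W^Ta+z$, with $z$ orthogonal to every $W^j$. Then $\dist(x,Q_S)^2$ is the minimum of $\|z\|^2+\|W^T(a-b)\|^2$ over $b$ supported in $S$, so
\begin{equation}\label{eq:dist}
\|z\|^2+\alpha^2\|a_{-S}\|^2\;\le\;\dist(x,Q_S)^2\;\le\;\|z\|^2+\|a_{-S}\|_1^2 .
\end{equation}

\section{Subset separability and nesting}\label{sec:subset}

\begin{definition}[subset-separable]
$M=AW$ is subset-separable by the filled facets $S_1,\dots,S_k$ if every singleton $\{j\}\subseteq[r]$ is the intersection of some of them. We call these the listed facets. The list is unnested if no non-singleton member properly contains another non-singleton member.
\end{definition}

Singletons are exempt from the last condition, so an anchor may lie on any number of listed facets. Ge and Zou do not state the condition, but they rely on it. Line~6 of their Algorithm~3 discards a subspace that nearly contains a smaller one, while their Theorem~5.2 asserts that every properly filled facet survives.

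\section{Robust recovery of subset-separable NMF}\label{sec:main}

The remaining hypothesis, also due to Ge and Zou, describes how the data are spread over the listed facets.

\begin{definition}[$(N,H,\gamma)$ properly filled]\label{def:filled}
The listed facets are $(N,H,\gamma)$ properly filled if the following hold.
\begin{enumerate}[noitemsep]
\item Each listed $S$ with $|S|>1$ has a center. This is a row $M^i$ such that $A^i$ has support $S$ and $M^i=\sum_{l\ne i}w^*_lM^l$ for a probability vector $w^*$, where $F^*=\sum_l w^*_lM^l(M^l)^T$ has rank $|S|$ and its nonzero eigenvalues are at least $\gamma$.
\item Each listed $S$ with $|S|>1$ is the support of at least $N$ rows of $A$.
\item Whenever $N$ rows of $M$ lie within distance $\rho$ of a subspace $U$ with $1<\dim U<r$, some listed $S$ with $|S|>1$ has $g(Q_S,U)\le H\rho$.
\end{enumerate}
\end{definition}

Ge and Zou denote the radius in Condition~3 by $\epsilon$, but it is a variable: at noise level $\epsilon$ they apply the condition with a radius of order $\sqrt r\epsilon/\alpha\gamma$. We use it at one radius of the same order. We take $\gamma\le1\le H$.\footnote{This is automatic if an unnested list has a nontrivial facet $S$. Indeed $\gamma\le\tr F^*\le1$. If $U$ is $Q_S$ tilted by a small angle of sine $\rho$, then Condition~3 applies and can only return $S$, so $\rho\le H\rho$. If no nontrivial facet is listed, the instance is separable and the inequalities are a convention.} As in the original, the algorithm is given $r,N,H,\gamma,\alpha$ and $\epsilon$.

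\begin{theorem}\label{thm:main}
Let $W$ be $\alpha$-robust, and let $M=AW$ be subset-separable by an unnested list of $(N,H,\gamma)$ properly filled facets. Suppose $\|\hat M^i-M^i\|\le\epsilon$ for all $i$, where $\epsilon\le10^{-5}\alpha^3\gamma/(Hr^2)$. Then Algorithm~\ref{alg:main} runs in time polynomial in $n,m,r$ and returns $\hat W$ such that, for some permutation $\pi$ and all $j$,
\[
\|\hat W^j-W^{\pi(j)}\|\le1320\,\frac{Hr^{1.5}\epsilon}{\alpha^2\gamma}.
\]
\end{theorem}

A nested list can be made unnested by deleting the non-singleton facets that properly contain other non-singleton ones, and this preserves Definition~\ref{def:filled}. So the theorem also covers every nested list that still separates the vertices after this deletion. It cannot be extended to all nested lists.

\begin{proposition}\label{prop:nested}
There is a matrix $M=A_+W_+=A_-W_-$ such that $W_+$ and $W_-$ have different sets of rows, and both factorizations are $\alpha$-robust and subset-separable by $(N,H,\gamma)$ properly filled facets, with the same $r,N,H,\gamma,\alpha$.
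\end{proposition}

Taking $\hat M=M$ and $\epsilon$ small, no output is close to both $W_+$ and $W_-$.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE Find approximate spans of the nontrivial listed facets (Algorithm~\ref{alg:facets}).
\STATE Determine which of them contain each vertex (Algorithm~\ref{alg:sig}), and compute every vertex that is an intersection of them by program~\eqref{eq:vertex}.
\STATE While fewer than $r$ vertices have been found, add the row of $\hat M$ farthest from their span.
\end{algorithmic}
\caption{Face-Intersect, simplified}\label{alg:main}
\end{algorithm}

\paragraph{Our approach} The analysis passes through three accuracies:
\[
\delta=\frac{40\sqrt r\,\epsilon}{\alpha\gamma},\qquad \tau=3H\delta,\qquad \theta=\frac{11r\tau}{\alpha}.
\]
\begin{itemize}[noitemsep]
\item {\bf Finding facets} A center gives its facet to accuracy $\delta$. We try every row as a center and then prune, which leaves only listed facets, to accuracy $\tau$.
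\item {\bf Counting intersections} At accuracy $\tau$ we can count the common vertices of any family of these facets. An exact greedy procedure turns the counts into the vertex--facet incidences.
\item {\bf Finding vertices} Each vertex is then found to accuracy $\theta$, which is the bound in Theorem~\ref{thm:main}.
\end{itemize}
The hypotheses of Theorem~\ref{thm:main} are in force from now on, except in Appendix~\ref{app:examples}. Since $\alpha\le1$, they give
\begin{equation}\label{eq:small}
\frac\epsilon\gamma\le\delta\le\tau<\frac{\alpha}{4r},\qquad 3\epsilon\le\frac\gamma2,\qquad \frac{129\epsilon}{\alpha^2}\le\theta\le\frac{\alpha}{4\sqrt r},\qquad \epsilon+\sqrt\epsilon<\frac\alpha4 .
\end{equation}

\section{Finding the facets}\label{sec:facets}

\paragraph{Finding one facet} Ge and Zou observed that a convex combination which reproduces a center must put nearly all its weight near the center's facet. The difficulty is to make the combination spread over the whole facet. We achieve this by capping the reward for each direction. For a probability vector $w$, let $F(w)=\sum_lw_l\hat M^l(\hat M^l)^T$, with eigenvalues $\lambda_1(w)\ge\dots\ge\lambda_m(w)$. For a row $i$, solve
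\begin{equation}\label{eq:facet}
\max_w\;\Phi(w)=\sum_s\min\{\lambda_s(w),\gamma/2\}\qquad\text{subject to}\qquad\Big\|\hat M^i-\sum_lw_l\hat M^l\Big\|\le2\epsilon .
\end{equation}
Let $U_i$ be the span of the eigenvectors of the optimal $F(w)$ with eigenvalue at least $\gamma/4$.

The program is feasible, since we allow $w=e_i$. It is a semidefinite program because $\Phi(w)$ is the maximum of $\tr X$ subject to $0\preceq X\preceq F(w)$ and $X\preceq(\gamma/2)I$, as one sees by comparing diagonal entries in an eigenbasis of $F(w)$. Capped objectives are a known way to find solutions of maximum support or rank in exact problems \citep{FRT,PP}. Here the cap also supplies the spectral gap that controls the noise.

\begin{theorem}\label{thm:one}
If $M^i$ is the center of a nontrivial listed facet $S$, then $\dim U_i=|S|$ and $g(U_i,Q_S)\le\delta$.
\end{theorem}

\paragraph{Finding all facets} Rows that are not centers may produce false positives. We remove them with the pruning rule of Ge and Zou. By Condition~3, a subspace near many points nearly contains a listed facet. Either it approximates that facet, or it has larger dimension and the facet's own subspace exposes it.

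\begin{algorithm}[ht]
\begin{algorithmic}
\STATE Compute $U_1,\dots,U_n$ from \eqref{eq:facet}.
\STATE Call $U_i$ \emph{popular} if $1<\dim U_i<r$ and at least $N$ rows of $\hat M$ are within $2\delta$ of it.
\STATE Output each popular $U$ for which no popular $V$ has $\dim V<\dim U$ and $g(V,U)\le2\tau$.
\end{algorithmic}
\caption{Finding all facets}\label{alg:facets}
\end{algorithm}

\begin{theorem}\label{thm:all}
The outputs $V_1,\dots,V_h$ of Algorithm~\ref{alg:facets} satisfy $\|P_{V_i}-P_{Q_{T_i}}\|\le\tau$, where $T_1,\dots,T_h$ are exactly the nontrivial listed facets, possibly with repetitions.
\end{theorem}

\section{Finding the vertices}\label{sec:vertices}

\paragraph{Counting intersections} We know the subspaces $V_i$ but not the sets $T_i$. For $J\subseteq[h]$ put $T_J=\bigcap_{i\in J}T_i$, with $T_\emptyset=[r]$. Let $D_J$ be the matrix obtained by stacking the projections $P_{V_i^\perp}$, $i\in J$, vertically. Ge and Zou work with the singular subspaces of such matrices. We only count their small singular values.

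\begin{lemma}\label{lem:count}
Given $J\subseteq[h]$, we can compute in polynomial time the integer $|T_J|$ and a subset $B\subseteq J$ with $|B|\le r$ and $T_B=T_J$.
\end{lemma}

Define the \emph{signature} of a vertex by $\sig(j)=\{i:j\in T_i\}$. Then $|T_J|$ is the number of vertices whose signature contains $J$. If we subtract the signatures already known, we learn whether $J$ extends to the signature of a further vertex, and we can find such a signature greedily. This is a close relative of the method of \citet{CH} for reconstructing a set system from the sizes of its unions.

\begin{algorithm}[ht]
\begin{algorithmic}
\FOR{$t=1$ to $r$}
\STATE $J_t=\emptyset$
\FOR{$i=1$ to $h$}
\STATE Let $J=J_t\cup\{i\}$. If $|T_J|>\#\{s<t:J\subseteq J_s\}$, set $J_t=J$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\caption{Finding the signatures}\label{alg:sig}
\end{algorithm}

\begin{lemma}\label{lem:sig}
The vertices can be numbered so that Algorithm~\ref{alg:sig} ends with $J_t=\sig(t)$ for all $t$.
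\end{lemma}

\paragraph{Finding intersection vertices} Call $t$ an \emph{intersection vertex} if $|T_{J_t}|=1$. For such a $t$, Lemma~\ref{lem:count} gives a set $B$ with $1\le|B|\le r$ and $T_B=\{t\}$. We let $\hat W^t$ be an optimal $x$ in the convex program
\begin{equation}\label{eq:vertex}
\min_{x,\beta}\;\|D_Bx\|\qquad\text{subject to}\qquad x=\sum_l\beta_l\hat M^l,\quad\sum_l\beta_l=1,\quad\|\beta\|_1\le1/\gamma,\quad\|x\|\le2 .
\end{equation}
The objective pushes $x$ toward the line through $W^t$. The constraints keep $x$ near the affine hull of the simplex, which fixes its position on that line.

\begin{theorem}\label{thm:vertex}
Every intersection vertex satisfies $\|\hat W^t-W^t\|\le\theta$.
\end{theorem}

\paragraph{Finding the remaining vertices} If $j$ is not an intersection vertex, then the nontrivial listed facets do not isolate it. So $\{j\}$ is itself listed, and $W^j$ is an anchor. Like Ge and Zou, we find the anchors by the farthest-point rule analyzed by \citet{Arora13} and \citet{GV}. Our proof uses the strong convexity idea of the latter paper, in the form of a variance identity.

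\begin{theorem}\label{thm:anchor}
Let $R\subsetneq[r]$. Suppose that $\|\hat W^j-W^j\|\le\theta$ for $j\in R$ and that all other vertices are anchors. Then any row of $\hat M$ farthest from $\spn\{\hat W^j:j\in R\}$ is within $\theta$ of some $W^j$ with $j\notin R$.
\end{theorem}

Theorem~\ref{thm:main} now follows. Theorem~\ref{thm:vertex} lets us start with $R$ equal to the set of intersection vertices, and Theorem~\ref{thm:anchor} enlarges $R$ one vertex at a time until $R=[r]$.

\paragraph{Running time.} Like Ge and Zou, we count a convex program or singular value decomposition of polynomial size as a polynomial-time step. Since $h\le n$, the algorithm uses $n$ programs \eqref{eq:facet}, at most $r$ programs \eqref{eq:vertex}, and $O(rn^2)$ singular value decompositions.

\paragraph{Discussion} The proof is short because errors have no opportunity to accumulate. Each facet comes directly from the data, the signatures are exact, and each intersection vertex is computed independently of the others. We make no claim about practical speed: \eqref{eq:facet} is a semidefinite program, whereas the original iteration solves programs that are essentially linear.

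\appendix

\section{Detailed analysis for finding the facets}\label{app:facets}

In this appendix and the next we use \eqref{eq:small} without comment. We also use Weyl's inequality: adding a matrix $E$ changes each singular value by at most $\|E\|$.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $d=|S|$ and $P=P_{Q_S^\perp}$. Let $w$ be optimal in \eqref{eq:facet}, and write $F=F(w)$, $\lambda_s=\lambda_s(w)$ and $a=\sum_lw_lA^l$.

We first show that $F$ is small outside $Q_S$. Feasibility gives $\|W^T(a-A^i)\|\le4\epsilon$. Since $A^i$ vanishes outside $S$, we get $\|a_{-S}\|_1\le4\sqrt r\epsilon/\alpha$. By \eqref{eq:dist} and the non-negativity of $A$,
\[
\sum_lw_l\|P\hat M^l\|\le\epsilon+\sum_lw_l\|A^l_{-S}\|_1=\epsilon+\|a_{-S}\|_1\le\frac{5\sqrt r\epsilon}{\alpha}=\frac{\gamma\delta}8 .
\]
As $\|\hat M^l\|\le2$, both $\|PF\|$ and $\tr(PF)$ are at most $\gamma\delta/4$. Also $\tr(P_{Q_S}F)\le\lambda_1+\dots+\lambda_d$, because $P_{Q_S}$ is a projection of rank $d$. Hence $\sum_{s>d}\lambda_s\le\tr(PF)<\gamma/4$.

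Next we compare $w$ with the weights $w^*$ of Condition~1. These are feasible, and $\|F(w^*)-F^*\|\le2\epsilon+\epsilon^2\le\gamma/2$, so $\lambda_d(w^*)\ge\gamma/2$. Therefore
\[
d\gamma/2\le\Phi(w^*)\le\Phi(w)<(d-1)\gamma/2+\lambda_d+\gamma/4 .
\]
Thus $\lambda_d>\gamma/4>\lambda_{d+1}$, and $\dim U_i=d$. Every unit vector $u\in U_i$ equals $Fv$ for some $v$ with $\|v\|\le4/\gamma$, so $\|Pu\|\le\|PF\|\cdot4/\gamma\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For a nontrivial listed $S$, let $U_S$ be the subspace computed from its center. By Theorem~\ref{thm:one} and Condition~2, at least $N$ rows of $\hat M$ are within $\delta+\epsilon\le2\delta$ of $U_S$, so $U_S$ is popular. Conversely, any popular $U$ has $N$ rows of $M$ within $3\delta$. Condition~3 then gives a listed non-singleton $S(U)$ with $g(Q_{S(U)},U)\le\tau<1$. In particular $|S(U)|\le\dim U<r$.

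Suppose $U$ is output, and let $S=S(U)$. We have $g(U_S,U)\le\delta+\tau\le2\tau$, yet $U_S$ did not eliminate $U$. So $\dim U=|S|$, and $\|P_U-P_{Q_S}\|\le\tau$.

Finally, every $U_S$ is output. If $V$ eliminated it, then $S'=S(V)$ would satisfy $|S'|<|S|$ and $g(Q_{S'},Q_S)\le\tau+2\tau+\delta<\alpha$. By \eqref{eq:dist}, each vertex outside $S$ is at distance at least $\alpha$ from $Q_S$. Hence $S'\subsetneq S$, which is impossible in an unnested list.
\end{proof}

\section{Detailed analysis for finding the vertices}\label{app:vertices}

Let $B\subseteq[h]$ with $1\le|B|\le r$, and let $D^*_B$ be the stack of the true projections $P_{Q_{T_i}^\perp}$, $i\in B$. Both $D_B$ and $D_B^*$ have norm at most $\sqrt r$, and $\|D_B-D^*_B\|\le\sqrt r\tau$ by Theorem~\ref{thm:all}. Every vertex outside $T_B$ lies outside some $T_i$ with $i\in B$. So for $x=W^Ta+z$, the two sides of \eqref{eq:dist} give
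\begin{equation}\label{eq:stack}
\|D^*_Bx\|^2=\sum_{i\in B}\dist(x,Q_{T_i})^2\;\ge\;\|z\|^2+\alpha^2\|a_{-T_B}\|^2\;\ge\;\frac{\alpha^2}{r}\dist(x,Q_{T_B})^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For $B$ as above, $D_B^*$ vanishes on $Q_{T_B}$. By \eqref{eq:stack}, exactly $|T_B|$ of its $m$ singular values are zero, and the others are at least $\alpha/\sqrt r$. Since $\sqrt r\tau<\alpha/(2\sqrt r)$, the number of singular values of $D_B$ below $\alpha/(2\sqrt r)$ is exactly $|T_B|$.

Given $J$, start with $B=\emptyset$ and scan $J$, adding an index to $B$ only if this lowers $|T_B|$. Stop early if $|T_B|=0$. Then $|B|\le r-|T_B|$ throughout, so every set we test has at most $r$ elements. At the end $T_B=T_J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sig}]
Suppose $J_s=\sig(s)$ for all $s<t$. In round $t$, the test succeeds exactly when $J\subseteq\sig(j)$ for some $j\ge t$. So the final $J_t$ is contained in $\sig(j)$ for some $j\ge t$. All earlier values of $J_t$ are contained in $\sig(j)$ too, so every $i\in\sig(j)$ passed the test when its turn came. Hence $J_t=\sig(j)$, and we exchange the names of $j$ and $t$.
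\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vertex}]
We first find a good feasible point. Take a nontrivial listed $S$ containing $t$, with $w^*$ and $F^*$ as in Condition~1. The vector $\sum_lw_l^*A^l$ is the center's row of $A$, so all rows of positive weight are supported in $S$. As $F^*$ has rank $|S|$, its range is $Q_S$. Therefore $W^t=F^*v$ for some $v$ with $\|v\|\le1/\gamma$. Put $\beta_l=w^*_l\langle M^l,v\rangle$. Then $\|\beta\|_1\le1/\gamma$ and $\sum_l\beta_lM^l=W^t$, and summing coordinates gives $\sum_l\beta_l=1$. The point $\sum_l\beta_l\hat M^l$ is within $\epsilon/\gamma\le\tau$ of $W^t$, so it is feasible. Since $D^*_BW^t=0$, its objective value is at most $2\sqrt r\tau$.

Now let $(x,\beta)$ be optimal, and put $y=\sum_l\beta_lM^l=W^Ta$. Then $\|x-y\|\le\tau$ and $\sum_ja_j=1$. By \eqref{eq:stack} and $\|x\|\le2$,
\[
\alpha\|a_{-\{t\}}\|\le\|D^*_By\|\le\|D_Bx\|+\|(D^*_B-D_B)x\|+\|D^*_B(y-x)\|\le5\sqrt r\tau .
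\]
Since $y-W^t=\sum_{j\ne t}a_j(W^j-W^t)$, we conclude that $\|x-W^t\|\le\tau+2\sqrt r\,\|a_{-\{t\}}\|\le11r\tau/\alpha=\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
Let $P$ project onto the orthogonal complement of $\spn\{\hat W^j:j\in R\}$, and put $p_j=PW^j$. For $j\in R$ we have $\|p_j\|\le\theta\le\alpha/4$. Let $W'$ be $W$ with the rows in $R$ replaced by their estimates, so that $\sigma_r(W')\ge\alpha-\sqrt r\theta\ge3\alpha/4$. For distinct $j,l\notin R$, both $p_j$ and $p_j-p_l$ are combinations of the rows of $W'$ with coefficient $1$ on row $j$. So both have norm at least $3\alpha/4$. Altogether,
\begin{equation}\label{eq:apart}
\|p_j-p_l\|\ge\alpha/2\qquad\text{for all $j\notin R$ and all $l\ne j$,}
\end{equation}
and $\mu=\max_j\|p_j\|$ lies in $[3\alpha/4,1]$ and is attained at an anchor.

Let $\hat M^i$ be the chosen row, $a=A^i$, and $y=PM^i=\sum_la_lp_l$. Comparing with that anchor gives $\|y\|\ge\mu-2\epsilon>0$. Hence
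\begin{equation}\label{eq:var}
\sum_la_l\|p_l-y\|^2=\sum_la_l\|p_l\|^2-\|y\|^2\le\mu^2-(\mu-2\epsilon)^2\le4\epsilon .
\end{equation}
Let $p_j$ be nearest to $y$. By \eqref{eq:var}, $\|p_j\|\ge\mu-2\epsilon-2\sqrt\epsilon>\alpha/4$, so $j\notin R$. By \eqref{eq:apart}, every other $p_l$ is at distance at least $\alpha/4$ from $y$. Now \eqref{eq:var} gives $1-a_j\le64\epsilon/\alpha^2$, and so $\|\hat M^i-W^j\|\le\epsilon+2(1-a_j)\le129\epsilon/\alpha^2\le\theta$.
\end{proof}

\section{Two counterexamples}\label{app:examples}

\subsection{Nested facets}

We start from a familiar example of non-uniqueness, a hexagon enclosed by two triangles (see, e.g., \citealp{AG}). We then attach two segments, whose purpose is to make Condition~3 hold.

\begin{proof}[Proof of Proposition~\ref{prop:nested}]
Let $r=m=7$ and $N=50$. The first three rows of $W_+$ are the permutations of $(\frac23,\frac16,\frac16)$, and those of $W_-$ are the permutations of $(0,\frac12,\frac12)$, each followed by four zeros. The last four rows of both are $e_4,\dots,e_7$. Both matrices are invertible, so they are $\alpha$-robust for a common $\alpha>0$. The two triangles formed by the first three rows meet in a hexagon, and each of their six edges contains one side of it.

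Consider $14$ pieces: the segments $E=[e_4,e_5]$ and $E'=[e_6,e_7]$, and the $12$ tetrahedra obtained as the convex hull of a side of the hexagon with $E$ or $E'$. In the relative interior of each piece choose $49$ generic points, and one more generic point in the relative interior of their convex hull. Then any four points chosen for a piece have the same linear span as the piece. The rows of $M$ are these $700$ points together with $e_4,\dots,e_7$. They lie in both simplices.

For either simplex, list the singletons $\{4\},\dots,\{7\}$, the pairs $\{4,5\}$ and $\{6,7\}$, and the six unions of one of these pairs with a two-element subset of $\{1,2,3\}$. This list separates the vertices; for example, $\{1\}=\{1,2,4,5\}\cap\{1,3,6,7\}$. Each listed non-singleton facet contains a piece of the same dimension. This gives Conditions~1 and~2, with a common $\gamma>0$.

For Condition~3, suppose $50$ rows are within $\rho$ of a subspace $U$. Since $50-4>14\cdot3$, four of them were chosen for the same piece, and their span contains $Q_{\{4,5\}}$ or $Q_{\{6,7\}}$. There are finitely many such quadruples. So, for some constant $H$, every unit vector of that two-dimensional subspace is a combination of the four rows with coefficients of $\ell_1$ norm at most $H$. It is therefore within $H\rho$ of $U$.
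\end{proof}

\subsection{Early stopping in the original facet subroutine}

Algorithm~2 of \citet{GZ} maintains a subspace $\hat Q$, initially zero. Among convex representations of the center, it maximizes the trace of the second moment matrix outside $\hat Q$, keeping the diagonal entries on $\hat Q$ at least $\gamma/2$. It then replaces $\hat Q$ by the top eigenspace, and it stops when the dimension fails to grow.

Take $\epsilon=0$ and a facet with vertices $e_1,e_2,e_3$. Let the center be $c=(1,1,1)/3$, and let the other points be $c\pm u$ and $c\pm v$, where $u=(1,-1,0)/3$ and $v=(1,0,-1)/4$. The second moment matrices of the representations of $c$ are
\[
cc^T+s\,uu^T+(1-s)\,vv^T,\qquad 0\le s\le1,
\]
and $s=1/2$ verifies Condition~1 with $\gamma=0.03$. The first round chooses $s=1$, so $\hat Q=\spn\{c,u\}$. The second chooses $s=0$, which is allowed because the diagonal entries on $\hat Q$ are $1/3$ and $1/32$. The subroutine then stops with a subspace of dimension $2$, although the facet spans a subspace of dimension $3$.

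\end{document}
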